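# The Communication Cost of Pricing a Federated Linear Model Before Training It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Performance-based auctions for federated learning (FL) price a seller's data by the improvement it brings to a buyer's model. They train with every buyer, losers included, on the premise that the improvement is hard to learn in any other way. We test this premise for linear models in vertical FL, where the seller holds $d$ features and the buyer holds the labels. We count the bits that an arbitrary interactive protocol needs to estimate the best attainable improvement on the shared records within $\varepsilon$.

For classification accuracy the premise is true. For small $\varepsilon$ and large $d$, the cost is $\Theta(d/\varepsilon^2)$, the same as training.

For convex Lipschitz losses it is false, provided that the coefficient norm and the features' second-moment matrix are bounded and the buyer's local model is frozen. Training can require $\Omega(d)$ bits, but for every $\varepsilon$ there is a $D$ such that $O(d/\log^{(D)}d)$ bits determine the improvement. Here $\log^{(D)}$ is the $D$-fold logarithm, and the estimator is not computationally efficient. This unusual rate has the right form: for every $D$ there is an $\varepsilon$ that requires $\Omega(d/\log^{(D)}d)$ bits, already for logistic regression with offsets. We also derive bounds on the cost of selecting an auction's winners.

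## 1 INTRODUCTION

A buyer of data rarely knows its worth in advance. She may know her income per unit of model improvement, but the improvement depends jointly on her task and on data she cannot see. A centralized data market lets a broker measure it [1]. In FL nobody holds both datasets, so the measurement is itself a distributed computation.

Li et al. [14] design truthful auctions for this setting. Their template trains a model with each of $N$ buyers, ranks buyers by bid times improvement, and releases $K$ models. The other $N-K$ trainings serve only to set prices. Their reason is that improvement is hard to estimate without training, and they name low overhead as a central requirement. We ask whether that reason is correct. We call the task of estimating the improvement *appraisal*.

Earlier work suggests that appraisal could be much cheaper. For squared loss with isotropic features, and for a well-specified logistic model with isotropic Gaussian features, about $\sqrt d$ labels reveal how well a model would perform [12]. A buyer's data need not satisfy such assumptions.

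**Challenges.** Three obstacles stand in the way of a general answer.

*C1. Unrestricted interaction.* The parties can exchange arbitrary functions of their data. Lower bounds on samples do not cover this, and known bounds for estimating one correlation [7, 10] do not automatically multiply by $d$.

*C2. No statistical model.* The optimal logistic loss is a nonlinear function of all the labels. With $o(d)$ of them, the optimal coefficients cannot even be approximated.

*C3. Hardness despite stability.* In a well-conditioned convex problem, every record has little influence. A hard instance cannot hide its value in a few outliers.

**Contributions.** Table 1 summarizes the results. The setting is defined in Section 3.

*1) Accuracy is as costly to appraise as to attain.* We prove a tight $\Theta(d/\varepsilon^2)$ bound for small $\varepsilon$ and large $d$ (Theorem 4.1). The lower bound also holds for AUC. The main tool shows that the acceptance probability of a short protocol extends to complex correlations with little growth. This addresses C1.

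*2) Convex losses can be appraised with $o(d)$ bits.* Under Assumption 1, the buyer only reveals a vanishing fraction of a training sample (Theorem 5.1(a)). This follows from a general sampling theorem for constant-depth Lipschitz computations, and addresses C2.

*3) The saving is an iterated logarithm.* No fixed number of iterations of the logarithm works for all $\varepsilon$, even with interaction (Theorem 5.1(b)). This addresses C3.

*4) Consequences for auctions.* For accuracy, training with every buyer is communication-optimal up to a constant when $2K\le N\le 2^d$. For convex losses and fixed $N$, an approximately truthful auction selects its winners at asymptotically less than the cost of one training (Theorem 6.1).

**Table 1: Worst-case communication for small $\varepsilon$ and large $d$.**

| Metric | Training | Appraisal |
|---|---|---|
| Accuracy | $\Theta(d/\varepsilon^2)$ | $\Theta(d/\varepsilon^2)$ |
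| Convex loss (Assumption 1, fixed $\varepsilon$) | $\Theta(d)$ | between $d/\log^{(D_1)}d$ and $d/\log^{(D_2)}d$, where $D_1,D_2\to\infty$ as $\varepsilon\to0$ |

## 2 BACKGROUND

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{rms}(v)$ for the root mean square of a vector's entries. The map $\mathrm{clip}$ truncates each entry to $[-1,1]$.

### 2.1 Performance-Based Auctions

Buyer $j$ has a private rate $v_j\in[0,1]$ and an improvement $\alpha_j$. Winning is worth $v_j\alpha_j$ to her, and social welfare is the sum of these values over the $K$ winners. A mechanism is *$\varepsilon$-approximately truthful* if no deviation raises a buyer's expected utility by more than $\varepsilon$, whatever the others do.

### 2.2 Protocols and Standard Tools

Protocols are measurable, use public coins, and may have any number of rounds. Their cost is the worst-case number of bits. Once the coins are fixed, a $t$-bit protocol partitions the input pairs into at most $2^t$ product sets, called rectangles. In decision problems the last bit announces the decision.

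Let $T_\omega$ be the operator that multiplies Hermite polynomials of degree $j$ by $\omega^j$.

**Fact 2.1 (Beckner [2]).** *Let $0<\eta\le1$ and $p=1+\eta^2$. Under the standard Gaussian measure in any dimension, $|\langle T_{\mathrm i\eta}f,f'\rangle|\le\|f\|_p\|f'\|_p$.*

**Fact 2.2 (Uniform convergence; see [6]).** *Draw $m$ independent records.*

*(a) The largest error in the empirical accuracy of a linear classifier on $\mathbb R^d$ has mean $O(\sqrt{d/m})$ and sub-Gaussian deviations of scale $O(1/\sqrt m)$.*

*(b) Suppose that $\mathbb E|x|^2\le d$ and the losses are 1-Lipschitz and vanish at 0. The largest error in the empirical loss of $\langle x,w\rangle$ over $|w|\le1$ has mean at most $4\sqrt{d/m}$.*

## 3 GENERAL APPRAISAL PARADIGM

**FL setting.** The parties share $n$ aligned records, and the seller holds their features $x_1,\dots,x_n\in\mathbb R^d$. A protocol's cost bound must hold for every $n$, so the records may represent an entire population.

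**Accuracy.** The buyer holds labels $y_i\in\{\pm1\}$. Let $\mathrm{acc}(w)$ be the fraction of records with $y_i\langle x_i,w\rangle>0$, counting ties as one half. The improvement $\alpha^{\rm acc}$ is $\max_w\mathrm{acc}(w)$ minus the frequency of the majority label.

**Convex loss.** The buyer holds a loss function $\ell_i:\mathbb R\to\mathbb R$ for each record. The improvement is
$$\alpha^{\rm loss}=\max_{|w|\le1}\frac1n\sum_i\big[\ell_i(0)-\ell_i(\langle x_i,w\rangle)\big].$$

**Assumption 1.** *For the loss metric, every $\ell_i$ is convex and 1-Lipschitz, and $\frac1n\sum_i x_ix_i^\top\preceq I$.*

Thus $\alpha^{\rm loss}\in[0,1]$. Other constant bounds reduce to these by rescaling the features and adding records with zero features. The main example is *logistic regression with offsets*,
$$\ell_i(z)=\log\big(1+e^{-y_i(o_i+z)}\big),$$
where $o_i$ is the score of the buyer's frozen local model. Hinge, absolute and quantile losses are also covered.

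**Appraisal and training.** In an *$\varepsilon$-appraisal*, the seller outputs the improvement within $\varepsilon$. In *$\varepsilon$-training*, the seller outputs a feasible $w$ within $\varepsilon$ of optimal. Both must succeed with probability at least $2/3$ on every input. Taking the median of repeated appraisals reduces the failure probability exponentially.

**Remark 1.** For the loss metric, $0.01$-training needs $\Omega(d)$ bits. Take $x_i=\sqrt d\,e_i$ for $i\le d$, with logistic losses and zero offsets. By convexity, feasible predictions $z$ have loss at least $\mathrm{rms}(z-y)^2/(2+2e)$ above that of $y$. Training therefore recovers 92% of an arbitrary $d$-bit string. For fixed $\varepsilon$, Steps 1 and 2 in Section 5.1 show that $O(d)$ bits suffice.

### 3.1 A Template for Lower Bounds

Give the two parties standard Gaussian vectors $a$ and $b$ with cross-covariance $Q$. Their joint covariance is
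$$\Sigma(Q)=\begin{pmatrix}I&Q\\Q^\top&I\end{pmatrix}.$$
Let $g(Q)$ be the acceptance probability of a $t$-bit protocol.

**Lemma 3.1.** *The function $g$ extends holomorphically to complex $Q$ with $\|\mathrm{Re}\,Q\|<1$. If $\|\mathrm{Re}\,Q\|\le\frac12$ and $\|\mathrm{Im}\,Q\|\le\frac14$, then*
$$|g(Q)|\le 2^{\,4t\|\mathrm{Im}\,Q\|^2}.$$

*Proof.* For complex symmetric $\Sigma$ with $\mathrm{Re}\,\Sigma\succ0$, let $\phi_\Sigma$ be the inverse Fourier transform of $e^{-\omega^\top\Sigma\omega/2}$. This is an integrable complex Gaussian, and it depends holomorphically on $\Sigma$ in $L^1$. Integrating the protocol's output against $\phi_{\Sigma(Q)}$ gives the extension.

Write $Q=U+\mathrm iV$. We may assume $V\neq 0$. Decompose
$$\Sigma(Q)=\begin{pmatrix}I/2&U\\U^\top&I/2\end{pmatrix}+\tfrac12\Sigma(2\mathrm iV).$$
The first matrix is the covariance of a real Gaussian pair $(a_0,b_0)$. Adding covariances convolves densities. Hence $g(Q)$ is an average, over $(a_0,b_0)$ and the coins, of the integral against $\phi_{\Sigma(2\mathrm iV)}(a,b)$ of the output on $(a_0+a/\sqrt2,\ b_0+b/\sqrt2)$. Each such output is a deterministic $t$-bit protocol in $(a,b)$.

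Pad $a$ and $b$ to equal dimension and rotate them so that $V$ is diagonal, with entries $s_j\ge0$. Put $\eta=2\|V\|$ and $p=1+\eta^2$. By Mehler's formula, the integral over a rectangle $A\times B$ is
$$\Big\langle T_{\mathrm i\eta}\Big(\bigotimes_jT_{2s_j/\eta}\Big)1_A,\ 1_B\Big\rangle.$$
The real operators are contractions on $L^p$. By Fact 2.1, the modulus is at most $\gamma(A\times B)^{1/p}$, where $\gamma$ is standard Gaussian measure. The rectangles form a partition, so Hölder's inequality bounds the sum by $2^{t(1-1/p)}\le2^{t\eta^2}$. □

**Corollary 3.2.** *Let $\mu_0,\mu_1$ be distributions on $\{\pm1\}^m$ with equal moments up to order $h$, and let $0<\theta\le1/8$. Given $c\in\{\pm1\}^m$, let $Q=\theta\,\mathrm{diag}(c)\otimes I_R$. For every $R$, a $t$-bit protocol's acceptance probabilities under $c\sim\mu_0$ and $c\sim\mu_1$ differ by at most $2^{1+16t\theta^2-h}$.*

*Proof.* Let $G(z)$ be this difference with $z$ in place of $\theta$. The $j$-th Taylor coefficient of $z\mapsto g(z\,\mathrm{diag}(c)\otimes I_R)$ is a polynomial of degree at most $j$ in $c$. So $G$ vanishes to order at least $h$ at 0. Lemma 3.1 gives $|G|\le2^{1+16t\theta^2}$ on $|z|\le2\theta$. Apply the Schwarz lemma at $z=\theta$. □

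## 4 APPRAISING ACCURACY COSTS AS MUCH AS TRAINING

**Theorem 4.1.** *There are constants $\varepsilon_0,d_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $d\ge d_0$, both $\varepsilon$-appraisal and $\varepsilon$-training for accuracy cost $\Theta(d/\varepsilon^2)$ bits.*

We build a dataset on which the best classifier solves a nearest-codeword problem. The word to be decoded is hidden in correlations between the parties. The *advantage* of a protocol is the difference between its acceptance probabilities under two input distributions.

**Lemma 4.2.** *For large $d$ and $0<\theta\le1/8$, there are "good" and "bad" input distributions, indexed by an integer $R$, with these properties.*

1. *The seller's data have the same law under both.*
2. *For some $\alpha_0$, with probability tending to 1 as $R\to\infty$, bad inputs have $\alpha^{\rm acc}\le\alpha_0$ and good inputs have $\alpha^{\rm acc}\ge\alpha_0+\theta/700$.*
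3. *Advantage $1/5$ requires $\Omega(d/\theta^2)$ bits, uniformly in $R$.*

*Proof.* **The code.** Let $k=\lfloor(d-1)/3\rfloor$, $m=2k$ and $h=\lfloor10^{-4}k\rfloor$. Define each of $m$ code bits as the product of three of $k$ seed bits in $\{\pm1\}$. Choose the three indices independently and uniformly.

A given product of $s$ code bits is constant only if its $3s$ indices can be matched into equal pairs. This has probability at most $(3s/k)^{3s/2}$. Moreover,
$$\sum_{s=1}^h\binom{2k}{s}\Big(\frac{3s}k\Big)^{3s/2}\le\sum_{s=1}^h\big(29\sqrt{s/k}\big)^s<1.$$
We can therefore fix a code $\mathcal C$ in which a uniform seed gives $h$-wise independent uniform bits.

**Public records.** A classifier has a weight $w_0$, one weight per seed bit, and one weight $w_j$ per code bit. For code bit $j$, let $u_1,\dots,u_4$ denote $w_j$ and the weights of its three seeds. Create a record with label $+1$ for each of these 21 homogeneous inequalities:

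- five copies of $w_0>0$;
- the eight inequalities $\pm4u_l>3w_0$;
- the eight inequalities $\sum_l\tau_lu_l<3w_0$, for $\tau\in\{\pm1\}^4$ with $\prod_l\tau_l=-1$.

A small symmetric random perturbation preserves expected accuracy, so it suffices to consider classifiers without ties. If $w_0<0$, at most 16 of the inequalities hold. If $w_0>0$, at most 17 hold. Reaching 17 forces every $|u_l|>3w_0/4$, and then forces $\prod_l\mathrm{sign}(u_l)=1$. Conversely, $w_0=1$ together with a seed and its codeword reaches 17 for every $j$.

**Private records.** Given $c\in\{\pm1\}^m$, draw Gaussian inputs as in Corollary 3.2. For $j\le m$ and $r\le R$, create a record with feature $\mathrm{sign}(b_{jr})e_j$ and label $\mathrm{sign}(a_{jr})$. Repeat each public record $R$ times. Finally, add $(-x,-y)$ for every record $(x,y)$. This preserves accuracies and makes the majority frequency $1/2$. Property 1 is immediate.

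Let $\hat\beta_j$ be the average of $\mathrm{sign}(a_{jr}b_{jr})$ over $r$. Let $c'$ be the codeword generated by the signs of a classifier's seed weights. Out of the 22 equal parts associated with bit $j$, the classifier scores at most $17+(1+\hat\beta_jc'_j)/2$. Indeed, either $\mathrm{sign}(w_j)=c'_j$, or it loses a whole public part. Every codeword attains these bounds, so
$$\max_w\mathrm{acc}(w)=\frac{35}{44}+\frac1{44m}\max_{c'\in\mathcal C}\langle\hat\beta,c'\rangle.\tag{1}$$

**The distributions.** For good inputs, $c$ is the codeword of a uniform seed. For bad inputs, $c$ is uniform conditioned on $\max_{c'}\langle c,c'\rangle\le0.9m$. By Hoeffding's inequality, the excluded event has probability at most $2^{m/2}e^{-0.405m}\le e^{-0.05m}$.

As $R\to\infty$, we have $\hat\beta\to\beta c$, where $\beta=\frac2\pi\arcsin\theta$. By (1), the limiting gap is at least $\beta/440>\theta/700$. This proves property 2.

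Corollary 3.2 bounds the advantage by $2^{1+16t\theta^2-h}+e^{-0.05m}$, which proves property 3. □

*Proof of Theorem 4.1.* By Fact 2.2(a), the labels of $O(d/\varepsilon^2)$ publicly sampled records suffice for both tasks.

For the lower bound, take $\theta=1500\varepsilon$ and large $R$ in Lemma 4.2. Thresholding an appraisal gives advantage close to $1/3$ or more, so appraisal needs $\Omega(d/\varepsilon^2)$ bits. Training a constant number of times and evaluating the models on $O(1/\varepsilon^2)$ fresh labels gives a $2\varepsilon$-appraisal. Hence the bound also holds for training. □

**Remark 2.** The lower bound holds for estimating the best AUC of a linear score, AUC being the metric used in [14]. In the doubled dataset, the positive records are exactly the vectors $y_ix_i$. After adding sufficiently many negative records at the origin, the AUC of every $w$ is arbitrarily close to $\mathrm{acc}(w)$.

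## 5 APPRAISING CONVEX LOSS SAVES AN ITERATED LOGARITHM

**Theorem 5.1.** *Under Assumption 1, the following hold as $d\to\infty$.*

*(a) For every $\varepsilon>0$ there is a $D$ such that $\alpha^{\rm loss}$ has an $\varepsilon$-appraisal with one message of $O_\varepsilon(d/\log^{(D)}d)$ bits from the buyer.*

*(b) For every $D\ge1$ there is an $\varepsilon>0$ such that every interactive $\varepsilon$-appraisal needs $\Omega_D(d/\log^{(D)}d)$ bits, even for logistic regression with offsets.*

### 5.1 Sublinear Appraisal via Signed Simulation

A *$(k,\Lambda,D)$-program* on $m$ sites starts from an input $u^0\in(\{0,1\}^k)^m$ and computes
$$u^l_i=\varphi_l\big((A_lu^{l-1})_i\big),\qquad l=1,\dots,D.$$
Here $\Lambda\ge1$, each $A_l$ is a $km\times km$ matrix with $\|A_l\|\le\Lambda$, and each $\varphi_l:\mathbb R^k\to[-1,1]^k$ is $\Lambda$-Lipschitz. The output $F(u^0)$ is the average first coordinate of the $u^D_i$. The matrices may be dense, so every site can depend on every input.

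**Theorem 5.2.** *Fix $k,\Lambda,D$ and $\eta>0$. There is a constant $C$ such that, for large $m$, every such program has an estimator with the following guarantee. It sees each $u_i^0$ independently with probability $p=C/\log^{(D)}m$. Its mean squared error for $F(u^0)$ is at most $\eta$ on every input.*

We would like to turn a noisy copy of each layer into a noisier copy of the next. The following lemma achieves the same effect with signed weights. In this subsection, $G$ denotes a standard Gaussian vector.

**Lemma 5.3.** *Let $\mathcal A\subset[-1,1]^k$ be finite. Let $\hat q_1,\dots,\hat q_m$ be independent random signed measures on $\mathcal A$, each of total mass 1, with $\mathbb E\|\hat q_i\|_1^2\le B^2$. Suppose that their means $q_i$ are probability measures. Let $\tau^2\ge8kB^2$ and $Y=a+\tau G$, where $a\sim\bigotimes_iq_i$. For $f$ with $\mathbb Ef(Y)^2<\infty$, define*
$$\hat f=\sum_{a\in\mathcal A^m}\mathbb E_G[f(a+\tau G)]\prod_i\hat q_i(a_i).\tag{2}$$
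*Then $\mathbb E\hat f=\mathbb Ef(Y)$ and $\mathbb E\hat f^2\le\mathbb Ef(Y)^2$.*

*Proof.* The first identity follows from independence.

For the second, suppose first that $m=1$. Let $P$ be the law of $Y$ and let $P_a=\mathcal N(a,\tau^2I)$. Convexity of the $\chi^2$-divergence gives
$$\chi^2(P_a\|P)\le\max_{a'}\chi^2(P_a\|P_{a'})\le e^{4k/\tau^2}-1\le B^{-2}.$$
By Cauchy–Schwarz, $|\mathbb E_{P_a}f-\mathbb E_Pf|\le\sqrt{\mathrm{Var}_Pf}/B$. Since $\hat q_1$ has total mass 1,
$$|\hat f-\mathbb E_Pf|\le\|\hat q_1\|_1\sqrt{\mathrm{Var}_Pf}\,/B.$$
Thus $\mathrm{Var}\,\hat f\le\mathrm{Var}_Pf$, and $f\mapsto\hat f$ is a contraction between $L^2$ spaces. For general $m$, the map (2) is a tensor product of such contractions, and hence a contraction. □

Formula (2) does not require knowing the $q_i$, and the noise level $\tau$ does not depend on $m$.

*Proof of Theorem 5.2.* **A randomized program.** Let $\mathcal A\supset\{0,1\}^k$ be a grid of mesh $\delta$ in $[-1,1]^k$. Let $\zeta$ have independent coordinates with density proportional to $(\sin x/x)^4$, which has finite variance. Put $\tilde u^0=u^0$ and
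$$\tilde u^l_i=\mathrm{round}_{\mathcal A}\,\varphi_l\big((A_l\tilde u^{l-1})_i+\delta\zeta^l_i\big),$$
using independent copies of $\zeta$. By the Lipschitz bounds, $\mathbb E\,\mathrm{rms}(\tilde u^D-u^D)^2=O(\delta^2)$. Fix $\delta$ so that the randomized output has mean squared error at most $\eta/2$.

**Deconvolution.** Let $\kappa$ be the density of $\delta\zeta$. In each coordinate, its Fourier transform is a compactly supported cubic spline. For $\sigma\ge1$, multiply that transform by $e^{\sigma^2\omega^2/2}$ and invert. This gives a real function $\kappa_\sigma$ with
$$\kappa_\sigma*\mathcal N(0,\sigma^2I)=\kappa,\qquad\int\kappa_\sigma=1,\qquad\|\kappa_\sigma\|_1\le e^{C_1\sigma^2}.$$
The last bound follows coordinatewise from $\|f\|_1=O(\|\mathcal Ff\|_2+\|(\mathcal Ff)'\|_2)$, where $\mathcal F$ is the Fourier transform. Define
$$\hat q^{\,l}_z(a)=\int\mathbf 1[\mathrm{round}_{\mathcal A}\varphi_l(x)=a]\,\kappa_\sigma(x-z)\,dx.$$
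This measure has total mass 1 and $\ell_1$ norm at most $e^{C_1\sigma^2}$. The mean of $\hat q^{\,l}_{z+\sigma G}$ is the law of $\mathrm{round}_{\mathcal A}\varphi_l(z+\delta\zeta)$.

**Backward induction.** Set
$$\tau_0^2=40k/p,\qquad\tau_l^2=8k\exp(2C_1\Lambda^2\tau_{l-1}^2),\qquad Y_l=\tilde u^l+\tau_lG.$$
Let $f_D$ be the average of the first coordinates. Given $f_l$, define $f_{l-1}(Y)$ in three steps.

1. Form $Z$ by adding to $A_lY$ a Gaussian vector of covariance $\tau_{l-1}^2(\Lambda^2I-A_lA_l^\top)$.
2. Evaluate (2) for $f_l$ and $\tau_l$, using the measures $\hat q^{\,l}_{Z_i}$ with $\sigma=\Lambda\tau_{l-1}$.
3. Average over the added Gaussian vector.

The resulting function is bounded. When $Y=Y_{l-1}$, conditionally on $\tilde u^{l-1}$ the $Z_i$ are independent with laws $\mathcal N((A_l\tilde u^{l-1})_i,\sigma^2I)$. Lemma 5.3 and Jensen's inequality therefore give
$$\mathbb Ef_{l-1}(Y_{l-1})=\mathbb Ef_l(Y_l),\qquad\mathbb Ef_{l-1}(Y_{l-1})^2\le\mathbb Ef_l(Y_l)^2.$$

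Finally, write $\mathbf 1_a$ for the point mass at $a$. Put $\hat q_i=\mathbf 1_0+(\mathbf 1_{u_i^0}-\mathbf 1_0)/p$ if site $i$ is seen, and $\hat q_i=\mathbf 1_0$ otherwise. Its mean is $\mathbf 1_{u_i^0}$, and $\mathbb E\|\hat q_i\|_1^2\le5/p$. The estimator is (2) for $f_0$ and $\tau_0$.

This estimator has the same mean as $f_D(Y_D)$ and no larger second moment. Its mean squared error is thus at most $\eta/2+\tau_D^2/m$.

For a sufficiently large constant $C_2$, the numbers $r_l=C_2\tau_l^2$ satisfy $r_l\le e^{r_{l-1}}$. Choose $C$ so that $r_0\le\log^{(D)}\sqrt m$. Then $\tau_D^2\le\sqrt m$, which completes the proof. □

*Proof of Theorem 5.1(a).* Let $\eta$ be a small multiple of $\varepsilon$. All constants may depend on $\eta$. Normalize $\ell_i(0)=0$.

**Step 1: finitely many losses.** There is a finite family of convex 1-Lipschitz functions, vanishing at 0 and having Lipschitz derivatives, that approximates every admissible loss within $\eta(1+z^2)$. For $|z|\ge2/\eta$ this bound is automatic. On the remaining interval, use mollification and the Arzelà–Ascoli theorem.

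The buyer rounds each loss to this family. A loss now takes $O(1)$ bits, and the objective changes by at most $2\eta$ on the unit ball.

**Step 2: a bounded sample.** Publicly sample $m=\lceil d/\eta^4\rceil$ records. By Fact 2.2(b), the objective is uniformly preserved within $4\eta$ with probability at least $1-\eta$.

Let $S$ be the sample second-moment matrix and let $w^*$ be an optimizer for the full dataset. With probability at least $1-\eta$, we have $w^{*\top}Sw^*\le1/\eta$. The ellipsoid $w^\top(I+\eta^2S)w\le1$ then contains $w^*/\sqrt{1+\eta}$ and lies in the unit ball. Restricting to it changes the optimum by $O(\eta)$.

After the seller changes variables, it remains to estimate $\min_{|w|\le1}L(w)$. Here $L(w)=\frac1m\sum_i\ell_i((Xw)_i)$ and $\|XX^\top/m\|\le\eta^{-2}$.

**Step 3: a ridge penalty.** Let $\Phi(\lambda)=\min_w[L(w)+\lambda|w|^2]$. By duality, the target is $\sup_{\lambda>0}[\Phi(\lambda)-\lambda]$. The target is at least $-1/\eta$, and $\Phi$ is nonpositive and nondecreasing. Restricting $\lambda$ to positive multiples of $\eta$ up to $1/\eta+\eta$ therefore loses at most $\eta$.

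For such a $\lambda$, the optimal predictions satisfy $z=-XX^\top(\ell_i'(z_i))_i/(2\lambda m)$. Hence $\mathrm{rms}(z)=O(1)$ and
$$\Phi(\lambda)=\frac1m\sum_i\Big[\ell_i(z_i)-\tfrac12z_i\ell_i'(z_i)\Big].\tag{3}$$
Truncating each $z_i$ to $[-J,J]$ changes (3) by at most $3\,\mathrm{rms}(z)^2/J$. It also makes the summands bounded and Lipschitz. Choose a constant $J$ that makes this change at most $\eta$.

**Step 4: a program.** The penalized objective has a bounded condition number. A constant number of gradient steps from 0 therefore approximates $z$ to any fixed rms accuracy. Each iterate $z^l$ is a linear combination, with bounded coefficients, of the vectors $XX^\top(\ell_i'(z_i^s))_i/m$ for $s<l$.

Let site $i$ store the indicator vector of its loss and its past derivatives. A linear map copies this state and computes the next prediction. A Lipschitz sitewise map then appends the next derivative; extend it to all of $\mathbb R^k$ and clip. A last layer computes the truncated summand of (3), suitably rescaled.

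This is a program with constant parameters, and the seller knows it. Apply Theorem 5.2, with sufficiently small error, to each of the finitely many values of $\lambda$. The buyer sends her rounded losses at the publicly selected sites, aborting if there are more than twice as many as expected. The total error and the failure probability are both $O(\eta)$. □

**Remark 3.** For a fixed loss with binary labels and no offsets, this protocol uses only $O(d)$ unlabeled and $o(d)$ labeled independent examples. It assumes no model for the labels.

### 5.2 Necessity of Iterated Logarithms

The proof has two parts. We show that appraisal can evaluate neural networks. We then construct a network whose output is hidden exponentially better by each additional layer.

A *clip network* on $\mathbb R^M$ computes $v^0=z$ and $v^l=\mathrm{clip}(A_lv^{l-1}+o_l)$ for $l\le L$. Its output is $F(z)=\langle c,v^L\rangle/M$ plus a constant. A family of such networks is *bounded* if the depth, the norms $\|A_l\|$, the widths divided by $M$, and $|c|^2/M$ are all bounded by constants.

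**Lemma 5.4.** *Fix a bounded family of public clip networks and $\eta>0$. There are constants $\varepsilon,C>0$ with the following property. Suppose that logistic regression with offsets has a $t$-bit $\varepsilon$-appraisal in some dimension at least $CM$. Let the buyer hold $y\in\{\pm1\}^n$. Let the seller hold $b_1,\dots,b_n\in\mathbb R^M$ with $\frac1n\sum_i b_ib_i^\top\preceq2I$. Then $O(t)$ bits determine*
$$F(\hat z),\qquad\hat z=\frac{\sqrt M}n\sum_iy_ib_i,$$
*within $\eta$ with probability at least $0.99$.*

*Proof.* Define
$$E_0=\frac{|v^0|^2/2-\langle\hat z,v^0\rangle}M,\qquad E_l=\frac{|v^l|^2/2+\|A_lv^{l-1}+o_l-v^l\|_1}M.$$
In the norm $|\cdot|/\sqrt M$, each $E_l$ is 1-strongly convex in $v^l$. Its minimizer is $\hat z$ for $l=0$, and $\mathrm{clip}(A_lv^{l-1}+o_l)$ otherwise.

For a small rational $\gamma>0$ and $\sigma\in\{0,1\}$, let
$$\Phi_\sigma=\min_v\Big[\sum_{l=0}^L\gamma^lE_l+\sigma\gamma^{L+1}\langle c,v^L\rangle/M\Big].$$
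At either optimum, $v^l$ minimizes $E_l$ plus an $O(\gamma)$-Lipschitz function. It is therefore within $O(\gamma)$ of the minimizer of $E_l$. By induction, both optima follow the network within $O(\gamma)$.

Evaluating each objective at the other's optimum places $(\Phi_1-\Phi_0)/\gamma^{L+1}$ between their two values of $\langle c,v^L\rangle/M$. So, after fixing $\gamma$, it suffices to estimate $\Phi_0$ and $\Phi_1$ to constant accuracy.

Substitute $w^l=\sqrt{\gamma^l/M}\,v^l$. Each objective becomes
$$\tfrac12|w|^2+\sum_i\pi_i\ell_i(\langle x_i,w\rangle).$$
The weights $\pi_i$ are public and rational, with $\sum_i\pi_i=\Theta(1)$ and $\sum_i\pi_ix_ix_i^\top\preceq O(1)I$. The seller knows the features. The buyer knows the losses, each of which is $\pm z$ or $|z+o|$. The objective's value at 0 is public.

The loss term is $O(1)$-Lipschitz, so the minimizer has norm $O(1)$. It thus suffices to minimize the loss term over balls of constantly many radii.

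To obtain logistic losses, first replace $\pm z$ by $|z\pm J|-J$. The error is at most $z^2/(2J)$. Then replace every $|s|$ by
$$J^{-1}\big[\log(1+e^{Js})+\log(1+e^{-Js})\big],$$
with error at most $2/J$. A large constant $J$ makes both errors small enough.

Finally, realize the weights by replicating records. Rescale each ball to radius 1, and add zero-feature records to restore Assumption 1. These operations multiply the improvement by a known factor $\Theta(1)$. A constant number of appraisals, with sufficiently small constant $\varepsilon$, completes the proof. □

The next lemma hides a bit in the parity of a typically small integer. Call $h$ *admissible* if $h/6$ is a positive odd integer.

**Lemma 5.5.** *For every admissible $h$ there is a symmetric distribution $\omega_h$ on $\{-h,\dots,h\}$, with fourth moment bounded by an absolute constant, that satisfies the following. The parity $(-1)^z$ has mean zero. If $f$ is holomorphic near the polydisc $\{|z_j|\le2h\}\subset\mathbb C^s$ and bounded there by $B$, then*
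$$\Big|\sum_zf(z)\prod_{j=1}^s(-1)^{z_j}\omega_h(z_j)\Big|\le B\,2^{-hs}.$$

*Proof.* Let $\mathsf T$ be the Chebyshev polynomial of degree $h/6$, and put $r(z)=\mathsf T(z/h)/(z/h)$. This is an even polynomial with $|r(0)|=h/6$ and $|r(z)|\le h/|z|$ on $[-h,h]$. Define
$$\omega_h(z)\ \propto\ \binom{2h}{h+z}r(z)^6.$$
Then $\omega_h(z)\le(6/|z|)^6$ for $z\ne0$, which bounds the fourth moment.

The $2h$-th finite difference annihilates polynomials of degree below $2h$. Since $r^6$ has degree $h-6$, we get $\sum_z(-1)^z\omega_h(z)z^a=0$ for $0\le a\le h$.

In the Taylor series of $f$, only monomials with every exponent $a_j>h$ therefore contribute. By Cauchy's estimate, each contributes at most $B\prod_j2^{-a_j}$. Summing proves the bound. □

For $\xi\in[-1,1]$, put $\nu_{h,\xi}(z)=\omega_h(z)(1+\xi(-1)^z)$. This is a symmetric distribution with bounded fourth moment, under which parity has mean $\xi$.

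*Proof of Theorem 5.1(b).* **Parameters.** Constants $\beta_1,\dots,\beta_D\in(0,1)$ will be chosen below, independently of $d$. Put $R_l=\lceil\beta_l^{-4}\rceil$. Writing $\delta_l=4\cdot2^{-h_l}$, choose successively:

- the least admissible $h_D$ with $\delta_D\le1/(10d)$;
- for $l=D,\dots,1$, the least power of two $m_l\ge4h_l^2$, and then the least admissible $h_{l-1}$ with $\delta_{l-1}\le1/(2R_lm_l)$.

Thus $h_0=O(\log^{(D+1)}d)$ and $\prod_lR_lm_l=\mathrm{polylog}\,d$. Define index sets
$$I_D=[m_1]\times\dots\times[m_D]\times[n_0],\qquad I_{l-1}=I_l\times[R_l].$$
Let $M=|I_0|$. We take $n_0$ so that $M=\Theta(d)$ and $CM\le d$, where $C$ comes from Lemma 5.4 for the decoder below. Let $H_l$ act on $\mathbb R^{I_l}$ by the orthogonal Hadamard transform along the factor $[m_l]$.

**Encoding a bit.** For a hidden bit $s\in\{\pm1\}$, set $\xi^D=s\mathbf 1$. For $l=D,\dots,0$, draw the $z_j^l\sim\nu_{h_l,\xi^l_j}$ independently. If $l\ge1$, then set
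$$\xi^{l-1}_{(j,r)}=\sin\big(\beta_l(H_lz^l)_j\big).$$

Put $u=\kappa z^0/\sqrt M$. The absolute constant $\kappa\le1$ is chosen so that $\mathbb E[|u|^2\mid\xi^0]\le1/32$ for every $\xi^0$. If $|u|\ge1$, replace $u$ by 0.

Give the parties $n$ independent Gaussian pairs $(a_i,b_i)\in\mathbb R\times\mathbb R^M$ with standard marginals and cross-covariance $u^\top$. The full cross-covariance has operator norm $|u|$.

**Appraisal recovers the bit.** Let $\chi_J$ interpolate $(-1)^z$ linearly between the integers of $[-J,J]$, and be constant on each side outside. It is 2-Lipschitz and is a constant plus a linear combination of the functions $\mathrm{clip}(2z-2j-1)$. Define
$$\mathrm{Dec}_l(z)=\beta_l^{-1}H_l^\top\Big(\frac1{R_l}\sum_r\chi_{R_l}(z_{(j,r)})\Big)_{j\in I_l}.$$
This map is $(2/\beta_l)$-Lipschitz in rms.

Given $\xi^l$, the entries of $z^l$ are independent and centered. So the entries of $H_lz^l$ have bounded fourth moments. Accounting for truncation, averaging, and the bound $|\sin x-x|\le x^2$, we get
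$$\mathbb E\,\mathrm{rms}\big(\mathrm{Dec}_l(z^{l-1})-z^l\big)^2=O\big(\beta_l^{-2}(R_l^{-4}+R_l^{-1})+\beta_l^2\big)=O(\beta_l^2),$$
with absolute constants.

Let $F$ apply $\mathrm{Dec}_1,\dots,\mathrm{Dec}_D$ and then average $\chi_J$ over the entries. Every entry of $z^D$ has parity $s$. Hence
$$\mathbb E|F(z^0)-s|=O\Big(J^{-2}+\sum_l\beta_l\prod_{l'>l}(2/\beta_{l'})\Big).$$
Choose $J$ large and then $\beta_D,\dots,\beta_1$ successively small, so that this is below $10^{-3}$. The networks $F$ form a bounded family.

With $y_i=\mathrm{sign}(a_i)$ and $n\to\infty$, we have $\hat z\to\sqrt{2M/\pi}\,u$ and $\frac1n\sum_i b_ib_i^\top\to I$. Apply Lemma 5.4, absorbing the constant factor $\kappa\sqrt{2/\pi}$ into the first layer. A $t$-bit appraisal gives a protocol with $t'=O(t+1)$ bits that recovers $s$ with probability at least $0.9$.

**Short protocols cannot recover the bit.** Suppose that $t'\le M/(16h_0^2)$. Let $P_l(\xi)$ be the acceptance probability when the encoding starts at level $l$ from an arbitrary $\xi\in[-1,1]^{I_l}$. It is multilinear in $\xi$.

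Call $S\subseteq I_l$ *$l$-thin* if its elements agree in the factors $[m_1],\dots,[m_l]$ and $[n_0]$. Thin sets have size at most $\mathrm{polylog}\,d$. Write $\partial_S$ for the mixed derivative in the coordinates of $S$. We claim that, for every $l$-thin $S$ and every $\xi$,
$$|\partial_SP_l(\xi)|\le\delta_l^{|S|}.\tag{4}$$
This is trivial for empty $S$. Otherwise, differentiation replaces the law of each $z^l_j$ with $j\in S$ by the signed measure in Lemma 5.5. Condition on the remaining entries of $z^l$.

*Base case.* By Hoeffding's inequality, the part of $\kappa z^0/\sqrt M$ outside $S$ has norm at most $1/4$, except with probability $e^{-\Omega(M/h_0^4)}$. On the polydisc $|z_j|\le2h_0$, the part inside $S$ has norm at most $2h_0\sqrt{|S|/M}\le1/4$.

Outside the exceptional event, Lemma 3.1 thus bounds the extended acceptance probability by $2^{16t'h_0^2|S|/M}\le e^{|S|}$. For large $d$, Lemma 5.5 gives
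$$|\partial_SP_0|\le(e\,2^{-h_0})^{|S|}+e^{-\Omega(M/h_0^4)}\le\delta_0^{|S|}.$$

*Inductive step.* The elements of $S$ lie on distinct lines in direction $[m_l]$. They affect exactly $R_lm_l|S|$ entries of $\xi^{l-1}$, and these entries form an $(l-1)$-thin set.

On the polydisc $|z_j|\le2h_l$, each affected entry is $\sin(x+\zeta)$. Here $x$ is real and $|\zeta|\le2h_l/\sqrt{m_l}\le1$. The entry therefore differs from $\sin x$ by at most 2. Expand $P_{l-1}$ around the real point obtained at $z_S=0$. By the inductive hypothesis, its modulus is at most
$$(1+2\delta_{l-1})^{R_lm_l|S|}\le e^{|S|}.$$
Lemma 5.5 now gives (4).

Applying (4) to singletons at level $D$ yields
$$|P_D(\mathbf 1)-P_D(-\mathbf 1)|\le2|I_D|\delta_D\le1/5.$$
This contradicts recovery with probability $0.9$. Therefore
$$t=\Omega(M/h_0^2)=\Omega\big(d/(\log^{(D+1)}d)^2\big)=\Omega\big(d/\log^{(D)}d\big).\qquad\square$$

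## 6 AUCTIONS WITH LIMITED WINNERS

There are now $N>K$ buyers. Each communicates only with the seller, over a separate channel. Mechanism 1 keeps the ranking and price rule of [14] but postpones training.

> **Mechanism 1: Appraise, then train**
> 1. **Bidding.** Each buyer submits a rate.
> 2. **Appraisal.** The seller separately obtains an estimate $\hat\alpha_j$ from each buyer.
> 3. **Allocation and payment.** The $K$ largest products of bid and $\hat\alpha_j$ win. Each winner pays the next largest product.
> 4. **Training.** Only the winners' models are trained.

**Theorem 6.1.** *Consider selecting $K$ winners whose expected welfare is within $\varepsilon K$ of optimal on every input.*

*(a) For accuracy, sufficiently small $\varepsilon$, large $d$ and $2K\le N\le2^d$, this costs $\Theta(Nd/\varepsilon^2)$ bits. The lower bound holds without incentive constraints.*

*(b) For the loss metric under Assumption 1 and fixed $\varepsilon$, there is a $D$ such that Mechanism 1 selects the winners with*
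$$O_\varepsilon\big(N\log(2N/K)\,d/\log^{(D)}d\big)$$
*bits besides the bids. It is $\varepsilon$-approximately truthful against deviations in both bids and appraisal messages.*

*Proof.* Ranking by estimates loses at most the sum of the errors over the chosen winners and the optimal winners.

(a) Take $O((d+\log N)/\varepsilon^2)$ labels from each buyer, together with her rate rounded to precision $O(\varepsilon)$. Fact 2.2(a) makes the expected largest error at most $\varepsilon/2$. This gives the upper bound.

For the lower bound, set all rates to 1. Use Lemma 4.2 with gap $100\varepsilon$ and sufficiently large $R$. Draw the seller's data. Make each buyer good independently with probability $K/(10N)$, and draw her labels conditionally on the seller's data.

Let $Z$ count the good buyers. For a given buyer, at least $K$ others are good with probability at most $1/10$. Thus $\mathbb E\min(Z,K)\ge0.09K$. The welfare guarantee then forces at least $0.079K$ good winners in expectation. A uniformly chosen buyer wins with probability at least $0.79$ if she is good, and at most $K/(0.95N)<0.53$ if she is bad.

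Suppose that the auction costs $T$ bits. Embed a two-party instance at a uniformly chosen buyer, and let the seller simulate all the others. Accept if this buyer wins, or as soon as her channel carries more than $22T/N$ bits. By Markov's inequality, the latter has probability at most $0.05$ when she is bad. This protocol has advantage at least $1/5$, so Lemma 4.2 gives $T/N=\Omega(d/\varepsilon^2)$.

(b) Use medians of Theorem 5.1(a), truncated to $[0,1]$. Make each estimate accurate within $\varepsilon/4$, except with probability $\varepsilon K/(4N)$. The expected welfare loss is at most $\varepsilon K/2+\varepsilon K/4$.

Buyer $j$ faces a price $\pi_j$ determined by the other buyers' scores. Any deviation earns at most $\max(v_j\alpha_j-\pi_j,0)$. Honest play earns at least this amount minus $|\hat\alpha_j-\alpha_j|$, whose expectation is at most $\varepsilon$. □

## 7 RELATED WORK

**Estimating learnability.** Kong and Valiant [12] give the closest positive results. Their classification estimators assume Gaussian features and a logistic label model. Theorem 5.1(a) needs neither assumption, although it estimates loss rather than classification error. Blum and Hu [4] obtain label savings for unions of intervals and nearest neighbors. For halfspaces, nearly linear testing lower bounds are known when the feature distribution is unknown [3, 8]. Theorem 4.1 concerns estimating the best accuracy. It lets the seller know all features, allows arbitrary messages, and is tight in both $d$ and $\varepsilon$.

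**Communication complexity.** For squared loss, separating perfect from worthless features is the vector-in-subspace problem. Following Raz [16] and Klartag and Regev [11], Wang [21] showed that it costs $\Theta(\sqrt d)$. Estimating one correlation costs $\Theta(1/\varepsilon^2)$ [7, 10], and shifting a correlation with shared randomness appears in [10]. Girish et al. [9] bound the first two Fourier levels of protocols for XOR functions. Lemma 3.1 uses Beckner's inequality to control directional derivatives of every order. Turning matched moments into communication bounds is in the spirit of [17], and the multi-buyer reduction is a form of symmetrization [15].

**Other techniques.** Sparse parity systems are a standard source of testing lower bounds [5]. Single-logarithm savings, with moment-matching lower bounds, are familiar in functional estimation [13, 20]. Deconvolution kernels come from [19], and the binomial weights of Lemma 5.5 follow dual-polynomial constructions such as [18]. Recovering a feedforward network from a geometrically weighted energy is an idea found in [22].

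## 8 CONCLUSIONS

Whether a linear model must be trained before it is priced depends on the metric named in the contract. For best attainable accuracy, appraisal and training need the same order of communication. For convex losses under Assumption 1, appraisal is asymptotically cheaper, and the saving at small fixed error is an iterated logarithm.

This saving is too slow to be practical, and the estimator sums exponentially many terms. Theorem 5.1(b) shows that substantial savings at small error require further assumptions on the data. Three questions remain open: the exact dependence of $D$ on $\varepsilon$, an efficient estimator, and sublinear appraisal when both parties' coefficients are trained jointly.
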